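\documentclass[journal, onecolumn, 10pt, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\proj}{\operatorname{proj}}

\begin{document}

\title{Electricity Pooling Markets with Strategic Producers and Many Trading Periods: How Many Bids Does Self-Dispatch Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A day-ahead electricity pool trades energy for $L$ periods at once. We study a pool with $N\ge 2$ strategic producers who have private convex costs. Demand is smooth, elastic, non-strategic and known to the operator. We ask how many real numbers, beyond the $NL$ that describe the schedules, must be bid so that every pure Nash equilibrium is efficient and pays each producer the competitive price. We consider regular mechanisms, that is, mechanisms with locally Lipschitz dispatch and a smooth selection of equilibria.

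Suppose that every producer chooses its own schedule (self-dispatch). (R1) For generic demand and $L\ge2$, exactly $\min\{N,L\}$ extra numbers are needed. (R2) For linear demand, or for $L=1$, exactly two are needed. (R3) For generic demand that is separable across periods, all $N$ are needed when $L\ge 2N-2$. In contrast, (R4) if self-dispatch is not required, exactly one extra number is needed for all $N$ and $L$. One extra number also suffices for continuous, balanced implementation of Walrasian allocations in convex exchange economies with at least three traders who hold money, whatever the number of goods.

We close with some questions that remain open.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Rasouli and Teneketzis \cite{RT} designed a one-period pooling market in which each producer bids a quantity and a price. Every producer generates the quantity it bid, a property that we call \emph{self-dispatch}. At every non-trivial Nash equilibrium (NE), production is efficient and all energy is paid the competitive price.

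The price bids in this market play an unusual role. The Independent System Operator (ISO) knows the demand curve, so it can compute the equilibrium price from the quantity bids alone. The $N$ price bids tell it nothing new and serve only to provide incentives. Repeating the design in each of $L$ periods would require $NL$ such bids. It is natural to ask how many are really needed, and how many of those are due to self-dispatch. Three lines of work bear on this question.

The first uses quantity bids only. Loeb and Magat \cite{LM} observed that a firm that is paid the consumers' gross surplus produces efficiently. Reference \cite{Var} develops this idea for electricity markets. Such payments are not uniform-price payments. Gradstein \cite{Grad} studies balanced transfers among oligopolists that depend on outputs alone, and obtains efficiency when demand is a polynomial of degree at most $N-1$.

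The second lets the bids of other agents set the price that each agent faces. This is the device of Hurwicz \cite{Hur} and of \cite{RT}. Duggan and Roberts \cite{DR} use a variant in which each firm forecasts its neighbor's output. Applied good by good, these designs need a number of extra bids that grows with the number of goods.

The third studies the size of message spaces, beginning with \cite{MR}. The work closest to ours is that of Reichelstein and Reiter \cite{RR}. They showed that Nash implementation needs a larger message space than realization with honest agents. For Walrasian allocations with $n$ traders and $l$ commodities, they give the smallest dimension as roughly $n(l-1)+l/(n-1)$, where the second term is the cost of incentives. Segal \cite{Segal} bounds this cost for a broad class of choice rules. To our knowledge, the cost of incentives under self-dispatch with several goods has not been determined.

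\subsection{Contributions of the paper}

We call the number of real coordinates of a message profile, minus $NL$, the \emph{overhead} of a mechanism. Under the assumptions of Section \ref{Model}, we prove the following about the least overhead of a regular mechanism that implements the competitive outcome in pure NE. Regularity and genericity are made precise in Definitions \ref{def_regular} and \ref{def_generic}.

\textbf{(R1)} With self-dispatch and $L\ge2$, it is at most $\min\{N,L\}$, with equality for generic demand. Thus the $N$ extra numbers that \cite{RT} uses for one period are enough for any number of periods. When $L\ge N$, generically none of them can be spared.

\textbf{(R2)} With self-dispatch, it is at least $2$, with equality if demand is linear or $L=1$.

\textbf{(R3)} With self-dispatch and generic separable demand, it is at least $\min\{N,\lfloor L/2\rfloor+1\}$.

\textbf{(R4)} Without the self-dispatch requirement, it equals $1$. Only one producer has to give up self-dispatch.

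Our work departs from the earlier literature in two respects.

(1) \emph{The mechanisms.} The other bids need not tell the ISO which price vector to offer a producer. One number, a fixed fee in a Loeb--Magat tariff, is enough. In exchange economies the same idea yields a continuous and balanced mechanism of dimension $n(l-1)+1$ for $n\ge3$ (Theorem \ref{thm_exchange}). For large $l$ this is below the figure in \cite{RR}. We have not re-examined the hypotheses of the lower bound in \cite{RR}, and we assert no error in it. Our conclusion is that the term $l/(n-1)$ is not forced by Nash implementation, balance and continuity.

(2) \emph{The lower bound.} Self-dispatch leads to a smooth, nonlinear analogue of index coding \cite{BBJK}. Lower bounds for smooth messages are usually obtained from ranks of matrices of first or second derivatives, as in \cite{Abel}. Here the second derivatives of the demand utility at a point cannot decide the matter, since linear demand needs only two numbers. We use derivatives of all orders. The underlying idea, that a function satisfying no algebraic differential equation resists being written as a superposition, goes back to Hilbert and Ostrowski \cite{Ost}.

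\subsection{Organization}

Sections \ref{Model}, \ref{Objective} and \ref{Central} give the model, the objective and the centralized problem. Section \ref{Mech} contains the mechanisms and all the theorems. Section \ref{Conclusion} lists open questions. Proofs are in Appendices \ref{appA}--\ref{appC}, and examples are in Appendix \ref{appD}.

\section{The Model}
\label{Model}

The market is the $L$-period version of the one in \cite{RT}. It has an ISO, a set $I=\{1,\dots,N\}$ of producers, and an aggregate demand. We assume the following.

(A1) There are $N\ge2$ producers and $L\ge1$ periods. All periods are cleared together.

(A2) Producer $i$ generates a schedule $e_i\in X_i=\prod_{l=1}^L[0,x_{il}]$, where the capacities $x_{il}>0$ are known to all. We write
\[
X=\prod_i X_i,\qquad Q=\sum_i e_i,\qquad Q_{-i}=Q-e_i,\qquad \mathcal Q=\sum_i X_i .
\]

(A3) The cost $C_i:X_i\to\R$ is continuously differentiable, increasing and strictly convex, with $C_i(0)=0$. The ISO knows nothing more about it.

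(A4) Producer $i$ maximizes $t_i-C_i(e_i)$, where $t_i$ is the payment it receives.

(A5) Demand is non-strategic. It consumes $Q$ and pays $\sum_i t_i$. Its utility $u$ is known to all and is $C^\infty$ on a neighborhood of $\mathcal Q$, with $u(0)=0$. On $\mathcal Q$, the inverse demand $P=\nabla u$ has positive entries and the Hessian $H=\nabla^2u$ is negative definite.

(A6) There are no transmission constraints.

Assumption (A3) allows ramping costs, and (A5) allows load to shift between periods. Unlike \cite{RT}, we require $u$ to be smooth up to $Q=0$. Demand is \emph{separable} if $u(Q)=\sum_l u_l(Q_l)$. It is \emph{linear} if $u(Q)=b\cdot Q-\frac12Q^TBQ$ with $B$ symmetric and positive definite.

\section{Objective and Method of Approach}
\label{Objective}

A mechanism consists of message spaces $\mathcal M_i\subseteq\R^{k_i}$ and an outcome function $m\mapsto(e(m),t(m))\in X\times\R^N$ on $\prod_i\mathcal M_i$. It may depend on $u$ and on the capacities in any way. Its overhead is $d=\sum_ik_i-NL$.

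\begin{definition}
A mechanism has \emph{self-dispatch} if each message has the form $m_i=(\hat e_i,s_i)$, with $\hat e_i\in X_i$ and $s_i$ in a subset of $\R^{d_i}$, $d_i\ge0$, and if $e_i(m)=\hat e_i$. Its overhead is $d=\sum_id_i$.
\end{definition}

\begin{definition}
Let $e^*$ maximize social welfare (Section \ref{Central}) and let $Q^*=\sum_ie_i^*$. The \emph{competitive outcome} is
\begin{equation}\label{comp}
e_i=e_i^*,\qquad t_i=P(Q^*)\cdot e_i^*\qquad(i\in I).
\end{equation}
A mechanism is \emph{competitive} if, for all costs satisfying (A3), the induced game has a pure NE and every pure NE gives the outcome (\ref{comp}).
\end{definition}

Outcome (\ref{comp}) is the one obtained in \cite{RT} at non-trivial equilibria. It is efficient, uniformly priced and individually rational (Appendix \ref{appA}). As in \cite{RT}, the ISO's budget balances at every message profile because demand pays $\sum_it_i$.

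Counting coordinates is meaningless without a regularity condition, since several numbers can be interleaved into one. We impose a condition on just one family of costs. Fix $\varepsilon>0$ so small that $P(Q)-\varepsilon e_i$ has positive entries for all $Q\in\mathcal Q$, $i\in I$ and $e_i\in X_i$. For $y$ in the interior of $X$, put $Y=\sum_iy_i$ and
\begin{equation}\label{test}
C_i^y(e_i)=(P(Y)-\varepsilon y_i)\cdot e_i+\tfrac{\varepsilon}{2}|e_i|^2 .
\end{equation}
These costs satisfy (A3). Since $\nabla C_i^y(y_i)=P(Y)$, their efficient profile is $y$.

\begin{definition}\label{def_regular}
A competitive mechanism is \emph{regular} if $m\mapsto e(m)$ is locally Lipschitz and, near every interior point of $X$, there is a $C^\infty$ map $\mu$ such that $\mu(y)$ is a NE for the costs $C^y$.
\end{definition}

No smoothness of payments is required. We write $\kappa(u)$ for the least overhead of a regular competitive mechanism with self-dispatch.

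Our objective is to compute $\kappa(u)$ and its counterpart without self-dispatch. We first construct mechanisms and then prove lower bounds. The lower bounds use only the fact that the equilibria $\mu(y)$ give the outcome (\ref{comp}). They therefore remain valid if other equilibria are tolerated, such as the trivial one in \cite{RT}.

\section{The Centralized Problem}
\label{Central}

An ISO that knew the costs would solve
\begin{equation}
\max_{e\in X}\; u\Big(\sum_{i}e_i\Big)-\sum_{i}C_i(e_i). \tag{\textbf{MAX1}}
\end{equation}
The objective is strictly concave and $X$ is compact and convex, so there is a unique solution $e^*$. Appendix \ref{appA} records the optimality conditions.

\section{The Mechanisms for Many Trading Periods}
\label{Mech}

\subsection{Specification of the Mechanisms}

The \emph{fee} of producer $i$ at the profile $e$ is
\begin{equation}\label{fee}
g_i(e)=u(Q)-P(Q)\cdot e_i .
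\end{equation}
For $q\in\mathcal Q$, let $\hat g_i(q,e_{-i})=u(q)-P(q)\cdot(q-Q_{-i})$, so that $\hat g_i(Q,e_{-i})=g_i(e)$. We write $\proj_S$ for the Euclidean projection onto a box $S$.

\textbf{\underline{Forecast mechanisms.}} Producer $i$ sends $(e_i,s_i)\in X_i\times\R^{d_i}$, generates $e_i$, and receives
\begin{equation}\label{tax}
t_i=u(Q)-G_i(e_{-i},s_{-i})-|s_i-\sigma_i(e)|^2 .
\end{equation}
The last term is absent if $d_i=0$. The \emph{targets} $\sigma_i:X\to\R^{d_i}$ are smooth and the functions $G_i$ are continuous. They are chosen so that
\begin{equation}\label{decode}
G_i(e_{-i},\sigma_{-i}(e))=g_i(e)\qquad\text{for all } e\in X,\ i\in I .
\end{equation}
We use four schemes. Producers that are given no target have $d_i=0$.

\emph{(S1) Overhead $N$.} With indices modulo $N$, let $\sigma_{i+1}=g_i$ and $G_i=s_{i+1}$.

\emph{(S2) Overhead $L$, for $2\le L<N$.} Put $\bar Q=\sum_{i\le L}e_i$, $Z=\sum_{j>L}e_j$ and $\mathcal Z=\sum_{j>L}X_j$. For $z\in\mathcal Z$ and $i\le L$, let
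\[
\gamma_i(z)=u(\bar Q+z)-P(\bar Q+z)\cdot e_i .
\]
Fix $K>0$ such that $\gamma=(\gamma_1,\dots,\gamma_L)$ is $K/2$-Lipschitz in $z$ for all $e_1,\dots,e_L$. For $i\le L$, with indices modulo $L$, let
\[
\sigma_{i+1}(e)=g_i(e)+KZ_i,\qquad G_i=s_{i+1}-KZ_i,
\]
where $Z_i$ is the period-$i$ entry of $Z$. For $j>L$, let $G_j=\hat g_j(\bar Q+\hat Z,e_{-j})$, where $\hat Z$ is the fixed point of
\begin{equation}\label{contraction}
z\mapsto\proj_{\mathcal Z}\big((r-\gamma(z))/K\big),\qquad r=(s_2,\dots,s_L,s_1).
\end{equation}

\emph{(S3) Overhead $2$, for $L=1$.} Let $\sigma_1=\sigma_2=Q$. Put $r_1=s_2$, and $r_i=s_1$ for $i\ne1$. Let $G_i=\hat g_i(\proj_{\mathcal Q}r_i,e_{-i})$.

\emph{(S4) Overhead $2$, for linear demand.} Let $\sigma_1=\sigma_2=\frac12\sum_je_j^TBe_j$. With $r_i$ as in (S3), let
\[
G_i=u(Q_{-i})+r_i-\tfrac12\sum_{j\ne i}e_j^TBe_j .
\]

\textbf{\underline{The swing mechanism.}} Each producer $j<N$ sends and generates a schedule $e_j\in X_j$. Producer $1$ also sends a number $s\in\R$. Producer $N$ sends a total $q\in\mathcal Q$ and generates $e_N=\proj_{X_N}(q-Q_{-N})$. The payments are
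\begin{align*}
t_1&=P(q)\cdot e_1-(s-g_N(e))^2,\\
t_j&=P(q)\cdot e_j\qquad(1<j<N),\\
t_N&=u(Q)-s-|q-Q|^2 .
\end{align*}
The overhead is $1$.

\subsection{Interpretation of the Mechanisms}

The payment (\ref{tax}) has three parts. The first is the Loeb--Magat payment, which makes each producer face the true marginal utility of energy. The second is a fee that the producer cannot influence. The third makes forecasts correct at equilibrium. When forecasts are correct, the fee reduces the payment to exactly $P(Q)\cdot e_i$.

In (S1) each producer forecasts one neighbor's fee. In (S2) each forecast has two uses. Taken alone, it gives the fee of one of the first $L$ producers. Taken together, the $L$ forecasts give the total output of the remaining producers, and hence all their fees. In (S4) a single concentration index gives every fee. This index is the term that separates welfare from the function maximized by a linear Cournot equilibrium; compare \cite{BV}.

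In the swing mechanism, producer $N$ sets all the prices and serves the residual load. The others take prices as given, so only one fee has to be forecast.

\subsection{Properties of the Mechanisms}

Theorems \ref{thm_forecast} and \ref{thm_swing} are proved in Appendix \ref{appB}. The other results of this subsection are proved in Appendix \ref{appC}.

\begin{theorem}\label{thm_forecast}
(IMPLEMENTATION WITH SELF-DISPATCH) Under its stated condition, each of (S1)--(S4) defines a regular competitive mechanism with self-dispatch. The induced game has exactly one pure NE.
\end{theorem}

\begin{theorem}\label{thm_swing}
(IMPLEMENTATION WITH A SWING PRODUCER) The swing mechanism is regular and competitive. The induced game has exactly one pure NE.
\end{theorem}

\begin{theorem}\label{thm_small}
(BOUNDS FOR EVERY DEMAND) Every regular competitive mechanism has overhead at least $1$. If it has self-dispatch, its overhead is at least $2$. Hence the swing mechanism is minimal, and $\kappa(u)=2$ when demand is linear or $L=1$.
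\end{theorem}

Since linear demand needs only two numbers, any larger lower bound must exclude some demand functions.

\begin{definition}\label{def_generic}
Demand is \emph{generic} if, at every interior point $Q$ of $\mathcal Q$ with rational coordinates, the numbers $\partial^\alpha u(Q)$, $|\alpha|\ge2$, are algebraically independent over the rationals. It is \emph{generic separable} if it is separable and the same holds for the numbers $u_l^{(k)}(Q_l)$, $k\ge2$, $1\le l\le L$.
\end{definition}

\begin{lemma}\label{lem_generic}
Let $u_0$ satisfy (A5), and let the $c_\alpha$ be independent and uniform on $[-1,1]$. For all small $\eta>0$, the function
\[
u(Q)=u_0(Q)+\eta\sum_{|\alpha|\ge2}c_\alpha\frac{Q^\alpha}{\alpha!}
\]
satisfies (A5) and is generic with probability one. If $u_0$ is separable and only powers of single variables are kept in the sum, then $u$ is generic separable with probability one.
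\end{lemma}

The next theorem is our main result.

\begin{theorem}\label{thm_main}
(THE COST OF SELF-DISPATCH) If demand is generic and $L\ge2$, then
\[
\kappa(u)=\min\{N,L\}.
\]
\end{theorem}

Most of this cost remains when the periods are unrelated. Note that the costs (\ref{test}), the only ones used in the lower bounds, are also separable across periods.

\begin{theorem}\label{thm_sep}
(SEPARABLE DEMAND) If demand is generic separable, then $\kappa(u)\ge\min\{N,\lfloor L/2\rfloor+1\}$. In particular, $\kappa(u)=N$ when $L\ge2N-2$.
\end{theorem}

\subsection{Extension to Strategic Demand}

One extra number still suffices when all participants are strategic. Consider $n\ge3$ traders, $L$ goods and money, so that there are $l=L+1$ commodities. A trade $(z,w)\in\R^L\times\R$ lists the goods bought and the money paid. We assume the following.

(E1) The set $\mathcal S_i$ of trades feasible for trader $i$ is convex and is preserved when $w$ is lowered. It contains $(0,\epsilon)$ for some $\epsilon>0$; that is, the trader holds some money.

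(E2) The utility $U_i$ is continuous on $\mathcal S_i$ and strictly decreasing in $w$. If $x,x'\in\mathcal S_i$ and $U_i(x')>U_i(x)$, then $U_i(x+\tau(x'-x))>U_i(x)$ for $0<\tau\le1$. Outside $\mathcal S_i$ we set $U_i=-\infty$.

Trades are \emph{Walrasian} if $\sum_iz_i=0$ and there is $p\in\R^L$ such that, for each $i$, $w_i=p\cdot z_i$ and $(z_i,w_i)$ maximizes $U_i$ on the budget set $\{w\ge p\cdot z\}$. As in \cite{Hur}, individual feasibility is not imposed out of equilibrium.

Trader $1$ sends $(a,\rho)\in\R^L\times\R_+$, trader $2$ sends $p\in\R^L$, and each trader $j\ge3$ sends its purchase $z_j\in\R^L$. With $\phi(z,\rho)=\rho|z|$, the outcome is
\begin{align*}
z_2&=p-a, & w_2&=a\cdot z_2+\phi(z_2,\rho),\\
z_1&=-\textstyle\sum_{j\ge2}z_j, & w_1&=p\cdot z_1+(\rho^2-|z_2|^2)^2,
\end{align*}
together with $w_j=p\cdot z_j$ for $j\ge4$ and $w_3=-\sum_{j\ne3}w_j$.

\begin{theorem}\label{thm_exchange}
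(EXCHANGE ECONOMIES) This mechanism has dimension $n(l-1)+1$, is continuous, and balances goods and money at every message profile. Under (E1)--(E2), its pure NE outcomes are exactly the Walrasian trades. If $\mathcal S_2=\R^{L+1}$, the same is true with $\phi(z,\rho)=\frac12(|z|^2+\rho^2)$, and the outcome function is then a polynomial.
\end{theorem}

The proof is in Appendix \ref{appB}.

\section{Conclusion and Reflections}
\label{Conclusion}

Among regular mechanisms, competitive pricing in a pool with known demand costs one extra number, however many producers and periods there are. If every producer must choose its own schedule, the cost rises to $\min\{N,L\}$ for generic demand and $L\ge2$. Linear demand hides this growth, because it needs only two numbers.

Several questions remain open. The proof of Theorem \ref{thm_main} uses an infinitely differentiable selection of equilibria, and we do not know whether a $C^1$ selection permits a smaller overhead. For generic separable demand with $L<2N-2$, our bounds determine $\kappa(u)$ only within a factor of two. Our pool mechanisms guarantee that demand pays $P(Q)\cdot Q$ only at equilibrium, and requiring this at all message profiles may raise the overhead. Finally, we have not treated mixed equilibria or the process by which producers reach an equilibrium.

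\appendices

\section{Optimality Conditions for Problem MAX1}
\label{appA}

The objective of \textbf{MAX1} is concave and differentiable, and $X$ is a product of convex sets. Hence $e=e^*$ if and only if, for every $i$,
\begin{equation}\label{foc}
(P(Q)-\nabla C_i(e_i))\cdot(z-e_i)\le0\qquad\text{for all }z\in X_i .
\end{equation}
For fixed $i$, concavity makes (\ref{foc}) equivalent to each of the following statements:
\begin{align}
&e_i\text{ maximizes }P(Q)\cdot z-C_i(z)\text{ over }z\in X_i,\label{taker}\\
&e_i\text{ maximizes }u(Q_{-i}+z)-C_i(z)\text{ over }z\in X_i.\label{maker}
\end{align}
Taking $z=0$ in (\ref{taker}) shows that profits at the outcome (\ref{comp}) are non-negative. Concavity and $u(0)=0$ give $u(Q^*)\ge P(Q^*)\cdot Q^*$, so the consumers' net utility is also non-negative.

\section{Proofs of Theorems \ref{thm_forecast}, \ref{thm_swing} and \ref{thm_exchange}}
\label{appB}

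\textbf{Proof of Theorem \ref{thm_forecast}.}
We first check that $G_i$ depends only on $(e_{-i},s_{-i})$ and that (\ref{decode}) holds. This is immediate for (S1) and (S3). For (S4) it follows from the identity $g_i(e)=u(Q_{-i})+\frac12e_i^TBe_i$, which is the Taylor expansion of $u(Q-e_i)$ about $Q$.

Consider (S2). For $i\le L$, the vector $Z$ does not involve $e_i$, and $s_{i+1}$ is sent by another producer because $L\ge2$. Equation (\ref{decode}) is then clear. The map (\ref{contraction}) is a $\frac12$-contraction of $\mathcal Z$. So $\hat Z$ is unique, and it is a continuous function of the messages of producers $1,\dots,L$ alone. When all forecasts equal their targets, $r=\gamma(Z)+KZ$, so $\hat Z=Z$. This gives (\ref{decode}) for $j>L$.

Now fix the messages of the producers other than $i$. For any schedule, producer $i$ can make the last term of (\ref{tax}) vanish by choosing $s_i$, and $s_i$ affects no other term of its payoff. So $(e_i,s_i)$ is a best response if and only if $s_i=\sigma_i(e)$ and (\ref{maker}) holds. By Appendix \ref{appA}, the only pure NE is $e=e^*$, $s_i=\sigma_i(e^*)$. There (\ref{decode}) gives
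\[
t_i=u(Q^*)-g_i(e^*)=P(Q^*)\cdot e_i^* .
\]
The selection $\mu_i(y)=(y_i,\sigma_i(y))$ is smooth, so the mechanism is regular. \hfill$\blacksquare$

\textbf{Proof of Theorem \ref{thm_swing}.}
Producer $N$ can obtain any $z\in X_N$ without penalty by sending $q=Q_{-N}+z$. So its message is a best response if and only if $q=Q$ and (\ref{maker}) holds for $i=N$.

Producer $1$ can cancel its penalty for any schedule. So the messages of producers $j<N$ are best responses if and only if $s=g_N(e)$ and each $e_j$ maximizes $P(q)\cdot z-C_j(z)$. With $q=Q$, this is (\ref{taker}).

Hence the only pure NE has $e=e^*$, $q=Q^*$ and $s=g_N(e^*)$, and its payments are those in (\ref{comp}). The dispatch is Lipschitz, and the equilibrium messages are smooth functions of $e^*$. \hfill$\blacksquare$

\textbf{Proof of Theorem \ref{thm_exchange}.}
Dimension, continuity and balance are clear from the definition. Substitution gives
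\[
w_3=p\cdot z_3+|z_2|^2-\phi(z_2,\rho)-(\rho^2-|z_2|^2)^2 .
\]
Suppose that a message profile satisfies $\rho=|z_2|$. For either choice of $\phi$, the function $\phi(\cdot,\rho)$ is then convex. At $z_2$ it equals $|z_2|^2$ and is differentiable with gradient $z_2$, including when $z_2=0$. It follows that $w_i=p\cdot z_i$ for all $i$, and the trades available by unilateral deviation are as follows.

(i) A trader $i\ne2$ can obtain every trade with $w=p\cdot z$, and only trades in its budget set.

(ii) Trader $2$ can obtain exactly the trades $(z,T(z))$, where $T(z)=a\cdot z+\phi(z,\rho)$. Here $T(z)\ge p\cdot z$ for all $z$, and $T(z)=p\cdot z+o(|z-z_2|)$ as $z\to z_2$.

Given Walrasian trades with price $p$, set $a=p-z_2$ and $\rho=|z_2|$. The outcome is the given one. By (i) and (ii), every deviation stays in the budget set, so this profile is a NE.

Conversely, take a pure NE. Trader $1$ can secure $(0,0)$, so its trade is in $\mathcal S_1$. Then $\rho=|z_2|$, since otherwise it could lower $w_1$ without changing $z_1$. By (i) and monotonicity in $w$, every trader $i\neq2$ is optimizing on its budget set.

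The trade $x=(z_2,w_2)$ lies in $\mathcal S_2$. For the first choice of $\phi$ this holds because trader $2$ can secure $(0,0)$, and for the second it holds by hypothesis. Suppose trader $2$ strictly prefers some $x'=(z,w)$ in its budget set. By mixing $x'$ slightly with $(0,\epsilon)$, we may assume $w>p\cdot z$. The trades $(z^\tau,w^\tau)=x+\tau(x'-x)$, $0<\tau\le1$, are strictly preferred to $x$, and
\[
w^\tau=p\cdot z^\tau+\tau(w-p\cdot z).
\]
By (ii), $T(z^\tau)<w^\tau$ for small $\tau$. Buying $z^\tau$ is then a profitable deviation, which is a contradiction. \hfill$\blacksquare$

\section{Proofs of Theorems \ref{thm_small}--\ref{thm_sep} and of Lemma \ref{lem_generic}}
\label{appC}

Throughout, $\mu$ is a smooth selection of equilibria of a regular competitive mechanism. Thus $e(\mu(y))=y$ and $t_i(\mu(y))=P(Y)\cdot y_i$. The following lemma is the only place where incentives are used.

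\begin{lemma}\label{lem_curve}
If $y(\theta)$ is a smooth curve along which $\mu_{-i}$ is constant, then $y_i^TH(Y)\dot Y=0$ along the curve.
\end{lemma}

\begin{proof}
Fix $\theta_0$ and consider the costs $C^{y(\theta_0)}$. By sending $\mu_i(y(\theta))$, producer $i$ obtains the payoff
\[
P(Y(\theta))\cdot y_i(\theta)-C_i^{y(\theta_0)}(y_i(\theta)).
\]
This is maximal at $\theta_0$, so its derivative vanishes there. Since $\nabla C_i^y(y_i)=P(Y)$, that derivative is $y_i^TH(Y)\dot Y$.
\end{proof}

\textbf{Proof of Theorem \ref{thm_small}.}
Choose $v$ in the interior of every $X_i$, and let $y^0=(v,\dots,v)$. Since $e(\mu(y))=y$ and $e(\cdot)$ is locally Lipschitz, the derivative of $\mu$ at $y^0$ is injective. Hence $d\ge0$.

Suppose $d=0$. Then $\mu$ is a diffeomorphism from a neighborhood of $y^0$ onto an open subset of $\R^{NL}$. Pull back the $NL$ coordinate lines through $\mu(y^0)$. Along each of them only one producer's message changes. So Lemma \ref{lem_curve} gives $v^TH(Nv)\dot Y=0$ at $y^0$ for each of these curves. Their velocities span $\R^{NL}$, so $H(Nv)v=0$. This contradicts (A5).

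Now suppose the mechanism has self-dispatch and $d\le1$. Then $\mu_{-i}(y)=y_{-i}$ for some $i$. Move $y_i$ in the direction $y_i$ with $y_{-i}$ fixed. Lemma \ref{lem_curve} gives $y_i^TH(Y)y_i=0$, which again contradicts (A5). The remaining claims follow from Theorems \ref{thm_forecast} and \ref{thm_swing}. \hfill$\blacksquare$

\textbf{Proof of Lemma \ref{lem_generic}.}
The series and each of its derivatives are bounded by $\exp(\sum_l|Q_l|)$. So (A5) holds for small $\eta$.

Fix a rational point $Q$ and an integer $k\ge2$, and condition on the $c_\alpha$ with $|\alpha|>k$. The vector $(\partial^\alpha u(Q))_{2\le|\alpha|\le k}$ is an affine function of $(c_\alpha)_{2\le|\alpha|\le k}$, with a triangular matrix whose diagonal entries equal $\eta$. It therefore has a density, and any given non-zero polynomial is almost surely non-zero at it. There are only countably many rational points and polynomials with rational coefficients. The separable case is identical. \hfill$\blacksquare$

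\medskip
\textbf{Preparation for Theorems \ref{thm_main} and \ref{thm_sep}.}
The idea is that a mechanism for one generic demand must, in a formal sense, survive every infinitesimal perturbation of that demand. We show that a steep exponential perturbation cannot be absorbed by too few messages.

\underline{\textit{Step 1: A condition on Taylor series.}}
Consider a mechanism with self-dispatch. Then $\mu_i(y)=(y_i,s_i(y))$, and $s=(s_1,\dots,s_N)$ is a smooth map into $\R^d$. Write $\partial_{il}=\partial/\partial y_{il}$ and $\nabla_i=(\partial_{i1},\dots,\partial_{iL})^T$. Let $J_i$ be the $d\times L$ matrix with columns $\partial_{il}s$. From (\ref{fee}),
\begin{equation}\label{gradg}
\nabla_ig_i(y)=-H(Y)y_i .
\end{equation}

The set on which a continuous matrix has maximal rank is open. After shrinking the domain of $\mu$ at most $N$ times, we may therefore assume that each $J_i$ has constant rank $n_i$. By the constant rank theorem, every $v\in\ker J_i(y)$ is the velocity of a curve through $y$ along which $y_{-i}$ and $s$ are constant. Lemma \ref{lem_curve} and (\ref{gradg}) give $v\cdot\nabla_ig_i=0$. So the matrix obtained by appending the row $(\nabla_ig_i)^T$ to $J_i$ also has rank $n_i$ at every point.

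Fix a point $y^0$ of the domain with rational coordinates, and put $Y^0=\sum_iy_i^0$. From now on, every smooth function is replaced by its Taylor series at $y^0$. These series lie in the field $\F$ of fractions of $\R[[y-y^0]]$, on which the $\partial_{il}$ act as commuting derivations. Let
\[
\mathcal I_i=\{J_i^T\Lambda:\Lambda\in\F^d\}\subseteq\F^L
\]
be the row space of $J_i$. All minors of order $n_i+1$ of the enlarged matrix vanish identically, and some minor of order $n_i$ of $J_i$ is non-zero at $y^0$. Hence $\nabla_ig_i\in\mathcal I_i$.

For each $i$, fix a set of rows of $J_i$ that is a basis of $\mathcal I_i$. If $h\in\F$ and $\nabla_ih\in\mathcal I_i$, let $\Lambda_i(h)\in\F^d$ be the unique vector supported on these rows such that
\begin{equation}\label{lambda}
\nabla_ih=J_i^T\Lambda_i(h).
\end{equation}
This applies to $h=g_i$. It also applies to $h=y_{il}$ for $l$ in the set
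\[
A_i=\{l:\text{ the $l$-th unit vector lies in }\mathcal I_i\}.
\]

If $v\in\F^L$ satisfies $J_iv=0$, and $V=\sum_kv_k\partial_{ik}$, then
\begin{equation}\label{constant}
V\Lambda_i(h)=0 .
\end{equation}
To see this, write $\Lambda=\Lambda_i(h)$. Equation (\ref{lambda}) and the symmetry of second derivatives give $\partial_{ik}\Lambda\cdot\partial_{il}s=\partial_{il}\Lambda\cdot\partial_{ik}s$. Multiplying by $v_k$ and summing over $k$ gives $J_i^T(V\Lambda)=0$. The vector $V\Lambda$ is supported on independent rows, so it is zero.

\underline{\textit{Step 2: A common multiple of first-order operators.}}
Let $\mathcal R$ be the ring of linear differential operators in the $\partial_{il}$ with coefficients in $\F$. Let $\mathcal R_k$ be the set of operators of order at most $k$, with $\mathcal R_k=0$ for $k<0$. The graded ring $\bigoplus_k\mathcal R_k/\mathcal R_{k-1}$ is a commutative polynomial ring over $\F$ in $NL$ variables, so it is Noetherian. The next lemma is a standard argument about good filtrations (see \cite[App.~D]{HTT}). We prove it for completeness.

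\begin{lemma}\label{lem_ore}
Let $T_1,\dots,T_n\in\mathcal R$ have order one, and let $\Omega=T_1\cdots T_n$. There are an integer $c\ge1$ and an operator $D\in\bigcap_\nu\mathcal RT_\nu$ such that $D-\Omega^c\in\mathcal R_{cn-1}$.
\end{lemma}

\begin{proof}
Let $M=\bigoplus_\nu\mathcal R/\mathcal RT_\nu$, and let $M_k$ be the image of $(\mathcal R_k)^n$ in $M$. For $S\in\mathcal R_k$, the operators $\Omega S$ and $S(\prod_{\lambda\ne\nu}T_\lambda)T_\nu$ differ by an element of $\mathcal R_{k+n-1}$. Therefore
\begin{equation}\label{drop}
\Omega M_k\subseteq M_{k+n-1}.
\end{equation}

Let $\mathbf 1\in M_0$ be the class of $(1,\dots,1)$, and put $M'_k=\mathcal R\mathbf 1\cap M_k$. The graded module $\bigoplus_kM'_k/M'_{k-1}$ is a submodule of the finitely generated module $\bigoplus_kM_k/M_{k-1}$. So it is generated by the classes of finitely many elements $B_j\mathbf 1\in M'_{k_j}$, with $B_j\in\mathcal R$ and $k_j\ge0$. Choose $c\ge1$ larger than the order of every $B_j$.

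Modulo $M'_{k-1}$, each element of $M'_k$ has the form $\sum_jS_jB_j\mathbf 1$ with $S_j\in\mathcal R_{k-k_j}$. By induction on $k$, we get $M'_k\subseteq\mathcal R_{k+c-1}\mathbf 1$. By (\ref{drop}), $\Omega^c\mathbf 1\in M'_{c(n-1)}$. Hence $\Omega^c\mathbf 1=S\mathbf 1$ for some $S\in\mathcal R_{cn-1}$. The operator $D=\Omega^c-S$ satisfies $D\mathbf 1=0$, which means that $D\in\mathcal RT_\nu$ for every $\nu$.
\end{proof}

\underline{\textit{Step 3: Perturbing the demand.}}
A \emph{derivation of $\R$} is an additive map $\delta:\R\to\R$ with $\delta(ab)=a\,\delta b+b\,\delta a$. It vanishes on the rationals. We use the following standard fact \cite[Ch.~VIII, \S5]{Lang}: any real values prescribed on a set of real numbers that is algebraically independent over the rationals extend to a derivation of $\R$. (Complete the set to a transcendence basis, define $\delta$ on the field it generates, and extend through the remaining separable algebraic extension.)

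Applied to each coefficient, $\delta$ becomes a derivation of $\R[[y-y^0]]$, and hence of $\F$. It commutes with every $\partial_{il}$. Also $\delta y_{il}=0$, because $y^0$ is rational.

Call $\xi\in\R^L$ \emph{free} if, for every $\tau\in\R$, there is a derivation $\delta$ of $\R$ such that
\begin{equation}\label{free}
\delta\big(\partial^\alpha u(Y^0)\big)=(\tau\xi)^\alpha\qquad\text{for all }|\alpha|\ge2 .
\end{equation}
For generic demand, every $\xi$ is free. For generic separable demand, every coordinate unit vector is free, since both sides of (\ref{free}) then vanish for mixed derivatives.

\begin{lemma}\label{lem_key}
Let $\xi$ be free. There is an $\F$-linear map $\beta_\xi:\F^d\to\F$ such that, for every $i$ with $\xi\notin\mathcal I_i$,
\[
\beta_\xi(\Lambda_i(g_i))=\xi\cdot y_i,\qquad \beta_\xi(\Lambda_i(y_{il}))=0\quad(l\in A_i).
\]
\end{lemma}

\begin{proof}
For each $i$ with $\xi\notin\mathcal I_i$, choose $v_i\in\F^L$ with $J_iv_i=0$ and $\xi\cdot v_i\neq0$. Put $V_i=\sum_lv_{il}\partial_{il}$.

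Let $\nu$ run over the pairs $(i,h)$ with $\xi\notin\mathcal I_i$ and $h\in\{g_i\}\cup\{y_{il}:l\in A_i\}$. Write $i(\nu)=i$ and $\Lambda_\nu=\Lambda_i(h)$. Put $(\chi_\nu,\psi_\nu)=(1,\xi\cdot y_i)$ if $h=g_i$, and $(\chi_\nu,\psi_\nu)=(0,0)$ otherwise. We need a linear map that sends each $\Lambda_\nu$ to $\psi_\nu$. It is enough to show that, for $a_\nu\in\F$,
\begin{equation}\label{relation}
\sum_\nu a_\nu\Lambda_\nu=0\quad\Longrightarrow\quad \psi:=\sum_\nu a_\nu\psi_\nu=0 .
\end{equation}

Take such a relation and discard the terms with $a_\nu=0$. We may assume that $n\ge1$ terms remain. Apply Lemma \ref{lem_ore} to the first-order operators
\[
T_\nu=V_{i(\nu)}-\frac{V_{i(\nu)}a_\nu}{a_\nu}.
\]
The resulting $D$ and $c$ are fixed for the rest of the proof.

Now let $\tau\in\R$, take $\delta$ as in (\ref{free}), and put $E=\exp(\tau\xi\cdot(Y-Y^0))\in\F$. For $|\alpha|=2$, the Taylor series of $\partial^\alpha u(Y)$ is $\sum_{\alpha'}\partial^{\alpha+\alpha'}u(Y^0)(Y-Y^0)^{\alpha'}/\alpha'!$. Hence $\delta H(Y)=\tau^2\xi\xi^TE$. By (\ref{gradg}),
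\[
\delta\nabla_ig_i=-\tau^2(\xi\cdot y_i)E\,\xi=\nabla_i\big[(1-\tau\,\xi\cdot y_i)E\big].
\]
Also $\delta\nabla_iy_{il}=0$. So for every $\nu=(i,h)$, applying $\delta$ to (\ref{lambda}) gives
\[
\nabla_i\big[(\chi_\nu-\tau\psi_\nu)E\big]=J_i^T\,\delta\Lambda_\nu+(\delta J_i)^T\Lambda_\nu .
\]
Take the inner product with $v_i$. The first term on the right vanishes, because $J_iv_i=0$. The second becomes $\Lambda_\nu\cdot V_i(\delta s)$, which equals $V_i(\Lambda_\nu\cdot\delta s)$ by (\ref{constant}). Thus
\[
f_\nu=(\chi_\nu-\tau\psi_\nu)E-\Lambda_\nu\cdot\delta s
\]
satisfies $V_{i(\nu)}f_\nu=0$. It follows that $T_\nu(a_\nu f_\nu)=0$, and so $D(a_\nu f_\nu)=0$.

Sum over $\nu$. The terms containing $\delta s$ cancel, because $\sum_\nu a_\nu\Lambda_\nu=0$. With $\chi=\sum_\nu a_\nu\chi_\nu$, we obtain
\begin{equation}\label{poly}
E^{-1}D\big[(\chi-\tau\psi)E\big]=0\qquad\text{for every }\tau\in\R .
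\end{equation}
Conjugation by $E$ replaces $\partial_{il}$ by $\partial_{il}+\tau\xi_l$. So the left side of (\ref{poly}) is a polynomial in $\tau$ with coefficients in $\F$, and all these coefficients must vanish. Since $D-\Omega^c$ has order less than $cn$, the coefficient of $\tau^{cn+1}$ is
\[
-\psi\prod_\nu(\xi\cdot v_{i(\nu)})^c .
\]
The product is non-zero. Hence $\psi=0$, which proves (\ref{relation}).
\end{proof}

\textbf{Proof of Theorem \ref{thm_main}.}
Schemes (S1) and (S2) give $\kappa(u)\le\min\{N,L\}$. Suppose that a regular competitive mechanism with self-dispatch has $d<\min\{N,L\}$.

Each $\mathcal I_i$ has dimension at most $d<L$, so $\mathcal I_i\cap\R^L$ is a proper subspace of $\R^L$. Choose a basis $\xi^1,\dots,\xi^L$ of $\R^L$ outside these $N$ subspaces. Let $\Xi$ be the invertible matrix with these rows. Every $\xi^l$ is free. By Lemma \ref{lem_key}, the linear map
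\[
\Xi^{-1}(\beta_{\xi^1},\dots,\beta_{\xi^L})^T:\F^d\to\F^L
\]
sends $\Lambda_i(g_i)$ to $y_i$ for every $i\in I$. So the $N\times L$ matrix $(y_{il})$ has rank at most $d$ over $\F$. But its entries are algebraically independent over $\R$, so its rank is $\min\{N,L\}$. This is a contradiction. \hfill$\blacksquare$

\textbf{Proof of Theorem \ref{thm_sep}.}
It is enough to show that $d\le L/2$ implies $d\ge N$. The last claim then follows from (S1).

Apply Lemma \ref{lem_key} to the $L$ coordinate unit vectors. Collect the resulting maps into $\beta:\F^d\to\F^L$, and let $\mathcal W$ be the image of $\beta$. Let $\pi_i$ be the projection of $\F^L$ that deletes the coordinates in $A_i$. The $l$-th unit vector lies outside $\mathcal I_i$ exactly when $l\notin A_i$. So the lemma gives
\[
\pi_i\beta(\Lambda_i(g_i))=\pi_iy_i,\qquad \pi_i\beta(\Lambda_i(y_{il}))=0\quad(l\in A_i).
\]
The vectors $\Lambda_i(y_{il})$, $l\in A_i$, are independent, because $J_i^T$ maps them to distinct coordinate unit vectors. Hence $\dim\pi_i\mathcal W\le d-|A_i|$. The space $\mathcal W_i=\mathcal W+\ker\pi_i$ therefore has dimension at most $d$, and it contains $y_i$.

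Let $k=\dim\mathcal W$, so that $k\le d\le L/2$. A basis of $\mathcal W$ in reduced echelon form has at most $k(L-k)\le d(L-d)$ entries other than $0$ and $1$. Let $\mathcal K$ be the field that these entries generate over $\R$. Each $\mathcal W_i$ has a basis with entries in $\mathcal K$, and $y_i$ has at most $d$ coordinates in that basis.

Thus all the $y_{il}$ lie in a field generated over $\R$ by at most $d(L-d)+Nd$ elements. The $y_{il}$ are algebraically independent over $\R$, so
\[
NL\le d(L-d)+Nd .
\]
Since $L-d>0$, this gives $N\le d$. \hfill$\blacksquare$

\section{Examples of Pooling Markets with Many Periods}
\label{appD}

\begin{example}
We illustrate scheme (S4). Let $N=3$ and $L=2$, with all capacities equal to $6$. Let $u(Q)=20Q_1+24Q_2-\frac12|Q|^2$ and $C_i(e_i)=\theta_i\cdot e_i+\frac12|e_i|^2$, where
\[
\theta_1=(11,12),\qquad\theta_2=(12,13),\qquad\theta_3=(13,15).
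\]
The efficient schedules are $(3,4)$, $(2,3)$ and $(1,1)$. They give $Q^*=(6,8)$, $P(Q^*)=(14,16)$ and $u(Q^*)=262$.

At the NE, producers $1$ and $2$ each forecast the index $\frac12(25+13+2)=20$. The fees are $156$, $186$ and $232$. The payments are $106$, $76$ and $30$, which are the values of the three schedules at the prices $(14,16)$. No producer has bid a price.
\end{example}

\begin{example}
Consider a day-ahead pool with $N=10$ producers, $L=24$ hours and separable demand. The schedules take $240$ numbers. Running the mechanism of \cite{RT} in each hour takes $240$ more. Among regular competitive mechanisms with self-dispatch, the least overhead is $10$ for generic separable demand (Theorem \ref{thm_sep}) and $2$ for linear demand (Theorem \ref{thm_small}). If one producer serves the residual load, the overhead falls to $1$.
\end{example}

\end{document}
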